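\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{geometry}
\usepackage[breaklinks=true]{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb E}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\Eq}{\mathcal E}
\newcommand{\Z}{\mathcal Z}
\newcommand{\lv}{\underline v}
\newcommand{\bpi}{\bar\pi}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{\textbf{Dynamic Monopoly Pricing With Many Durable Varieties: Beating the Static Monopoly}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent This paper asks whether static prices determine the profit of a durable-good monopolist without commitment when there are more than two varieties. They need not, even if static monopoly prices clear the market and so leave no trading-up opportunities. Allowing public randomization, we construct finite value distributions with the following properties for patient players. With enough varieties, the best equilibrium earns an arbitrarily large multiple of the static monopoly profit. With three varieties, every equilibrium earns more than that profit under one distribution. Under another, some equilibria earn less than the optimal market-clearing profit and some delay trade in real time. With two varieties and a lowest type who has a positive value, by contrast, profit converges to the optimal market-clearing profit without any stationarity assumption. We prove this for finitely many types under a tie-breaking condition, and for deterministic price paths when the density is bounded away from zero on a rectangle.
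\end{abstract}

\newpage

\section{Introduction}

A monopolist who sells one durable good to a privately informed buyer never earns more than the static monopoly profit. If she cannot commit and all values exceed her cost, then under standard conditions she earns little more than the lowest value once offers are frequent \citep{Coase,FLT,GSW}.

Recent work extends this logic to two varieties by means of a static benchmark. \citet{NS} show that profit is at least the highest static profit among prices that clear the market, and that stationary equilibria attain this bound in the limit. \citet{BEL} propose a general test. If static monopoly prices leave no opportunity to trade a buyer up to a better option, then the dynamic game should reproduce the static monopoly outcome. For durable goods, passing the test means clearing the market. Two questions remain. Does the benchmark describe equilibria that are not stationary? And does it survive a third variety?

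An example shows what a third variety changes. There are varieties $a,b,c$, costs are zero, and the buyer's value profile is
\begin{equation}\label{example}
L=(2,2,2),\qquad H=(4,2,5),\qquad\text{or}\qquad H'=(2,4,5),
\end{equation}
with probabilities $1/2$, $1/4$, and $1/4$. To serve $L$, a static seller must price some variety at $2$. If she picks $a$ she attracts $H$, and if she picks $b$ she attracts $H'$. Her best policy is to let one high type buy the cheap variety and to charge the other $5$ for $c$. This yields $11/4$ and clears the market, so there are no trading-up opportunities.

A dynamic seller with discount factor $\delta$ can instead offer only $c$, at the price $5-\delta$, and in the next period put $a$ or $b$ on sale at the price $2$ with equal probability. Neither high type knows whether the sale will suit him, and both buy at once. Profit is $(5+\delta)/2$, which exceeds $11/4$ if $\delta>1/2$. The seller needs no commitment to the coin toss: if one high type were more likely to wait, she would discount the variety that he dislikes.

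We obtain three sets of results. \emph{First}, the gain from such sales has no bound. For every $R$ there is a finite distribution, over sufficiently many varieties, for which static monopoly prices clear the market and yet the best equilibrium of a patient seller earns more than $R$ times the static monopoly profit (Proposition~\ref{p-many}).

\emph{Second}, three varieties suffice to break the benchmark in both directions. In example~\eqref{example}, the outcome just described is the outcome of \emph{every} equilibrium for $\delta>1/2$, and its profit tends to the revenue of the optimal mechanism (Proposition~\ref{p-above}). In a five-type example, a patient seller can be held below the optimal market-clearing profit, and trade can be delayed in real time although all values exceed cost (Proposition~\ref{p-below}). With five varieties, the best equilibrium also beats the static monopoly for some smooth densities with full support (Proposition~\ref{p-full}).

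\emph{Third}, with two varieties the benchmark is accurate well beyond stationary equilibria. Suppose there is a lowest type, with a positive value for some variety. If there are finitely many types, then profit is within $O(1-\delta)$ of the optimal market-clearing profit in every equilibrium that satisfies a tie-breaking condition. If the density is bounded away from zero on a rectangle, the same limit obtains for all equilibria with a deterministic price path (Proposition~\ref{p-two}).

The paper is closest to \citet{NS} and \citet{BEL}, whose statements concern two varieties, and to \citet{BP} and \citet{Tirole}, who identify settings in which static monopoly prices are time consistent. It is known that a \emph{committed} multiproduct seller can gain from lotteries \citep{Than,FX} and from delayed sales \citep{RT}. The gain from lotteries can be unbounded \citep{BCKW,HN}, and we borrow from that work the device of placing types on widely separated scales. Our seller can neither sell lotteries nor commit. Familiar failures of the Coase conjecture rest on the absence of a gap \citep{AD} or on finitely many buyers with known values \citep{BSS}. \citet{Whit} studies an additive buyer, from whom the seller extracts the surplus if the number of goods is large relative to $1/(1-\delta)$; for a fixed number of goods his limit is Coasian. Our buyer has unit demand, and the distribution is held fixed as $\delta\to1$.

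Section~\ref{s-setup} presents the model. Section~\ref{s-analysis} treats two, three, and many varieties in turn. Section~\ref{s-full} considers full support, and Section~\ref{s-conc} concludes. Proofs are in the Appendix.

\section{Setup}\label{s-setup}

A seller (she) offers $n$ durable varieties at zero cost to a buyer (he) who wants one unit. His profile of lifetime values $v=(v_1,\dots,v_n)$ is private information and has distribution $F$ with compact support $V\subset\mathbb R^n_+$. Throughout, $V$ contains a \emph{lowest type} $\lv$, meaning that $v\ge\lv$ for all $v\in V$, and there is a \emph{gap}: $\gamma=\max_i\lv_i>0$. Let $\bar v$ be the largest value of any type for any variety.

\subsection{Prices, histories, and solution concept}

In each period $t=1,2,\dots$, both players first observe an independent uniform draw.\footnote{The draw is used to prove existence and to construct equilibria, as in \citet{HRR}. Statements about all equilibria include those that ignore it.} The seller then posts $p\in[-K,K]^n$, where $K\ge2\bar v$. The price $K$ amounts to withholding a variety. If the buyer purchases variety $i$, the game ends with payoffs $\delta^{t-1}p_i$ and $\delta^{t-1}(v_i-p_i)$, where $\delta\in(0,1)$. Otherwise play continues. Never trading gives both players zero.

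A history lists past draws and prices. A \emph{Perfect Bayesian Equilibrium} (PBE) consists of measurable strategies and beliefs on $V$ such that the seller and every type in $V$ act optimally after every history. Draws and prices do not change beliefs. A rejection changes them by Bayes' rule whenever it has positive probability under the current belief. Play from any period onward is therefore a PBE for the belief $\mu\in\Delta(V)$ held at that point.

We write $\Pi$ for the seller's profit, $U(v)$ for the utility of type $v$, and $\Eq(\mu)$ for the set of PBE pairs $(U,\Pi)$ under belief $\mu$.

\subsection{Trading-up opportunities}

Let $u_p(v)=\max_i(v_i-p_i)$. For a measure $m$ on $V$, let $|m|$ be its mass and $\pi(p;m)$ the static profit at $p$, with ties broken in the seller's favor. A purchase ends the game, so the only buyers who can be traded up are those who have not bought.

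\begin{definition}[\textbf{Market clearing}]
A price profile leaves no trading-up opportunities if it belongs to
\[
\Omega=\{p: u_p(v)\ge0\text{ for all }v\in V\}=\{p:p_i\le\lv_i\text{ for some }i\}.
\]
\end{definition}

The optimal market-clearing profit is $\bpi(m)=\max_{p\in\Omega}\pi(p;m)$, and we write $\bpi=\bpi(F)$. The static monopoly profit is $\pi^m=\max_p\pi(p;F)$. Thus $\pi^m=\bpi$ says that some static monopoly price profile leaves no trading-up opportunities.

\section{Analysis}\label{s-analysis}

\subsection{Equilibrium payoffs}

We begin with a recursive description of equilibria in the manner of \citet{APS}. Let $\Z$ be the compact convex set of pairs $(U,\Pi)$ such that $U:V\to[0,2K]$ is $1$-Lipschitz in the maximum norm and $\Pi\in[-K,\bar v]$. Let $\A$ assign a subset of $\Z$ to each belief.

An \emph{$\A$-continuation} at $(\mu,p)$ consists of a split $\mu=m_0+m_1+\dots+m_n$ into nonnegative measures, a belief $\mu'$ with $m_0=|m_0|\mu'$, and a pair $(U',\Pi')\in\A(\mu')$. We require that waiting for $\delta U'$ is optimal $m_0$-almost everywhere and that buying $i$ is optimal $m_i$-almost everywhere. The continuation yields
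\[
U=\max\{u_p,\delta U'\},\qquad \Pi=\sum_{i\ge1}p_i|m_i|+\delta|m_0|\Pi'.
\]
It is \emph{credible} if for every $p'$ some $\A$-continuation at $(\mu,p')$ has profit at most $\Pi$. Let $\B\A(\mu)$ be the set of probability mixtures of the pairs yielded by credible $\A$-continuations at $\mu$.

\begin{lemma}[\textbf{Equilibrium payoffs}]\label{l-eq}
\leavevmode
\begin{itemize}
\item[(i)] $\Eq$ has nonempty convex values and a compact graph. An $\Eq$-continuation exists at every $(\mu,p)$.
\item[(ii)] If $\A\subset\B\A$, then $\A\subset\Eq$. Every credible $\Eq$-continuation describes the first period of some PBE.
\item[(iii)] For every $\Eq$-continuation at $\mu$, some PBE under $\mu$ earns at least as much. In particular, some PBE earns at least $\bpi(\mu)$.
\end{itemize}
\end{lemma}

The next result gives a lower bound that holds for any number of varieties. Its proof raises a uniform profit floor step by step, as does Lemma~3.1 of \citet{Whit}.

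\begin{lemma}[\textbf{Efficient prices}]\label{l-eff}
Let $S\subset V$ be closed and $p\ge0$. Suppose that every $v\in S$ has $u_p(v)\ge0$ and attains $u_p(v)$ with one of his most-valued varieties. Then every PBE under a belief $\mu$ on $S$ earns at least $\pi(p;\mu)$.
\end{lemma}

\subsection{Pricing with two varieties}

With two varieties, the seller can also secure the profit from inefficient market-clearing prices. This is the lower bound of \citet{NS}. We include a proof that covers atoms and public randomization.

\begin{lemma}[\textbf{Lower bound}]\label{l-two}
Let $n=2$. In every PBE under every belief $\mu$, the seller posts $p\ge\lv$, any $p$ with $p_i<\lv_i$ for some $i$ would be accepted with probability one, and $\Pi\ge\bpi(\mu)$.
\end{lemma}

The lowest type can thus buy only at a price on the boundary of $\Omega$. He is then indifferent, and all types would buy after an arbitrarily small price cut. We call a PBE \emph{regular} if, on the equilibrium path, the lowest type buys only in a period in which all remaining types buy. This condition concerns ties, and strategies may still depend on the entire history. Let $\tau\le\infty$ be the date of purchase.

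\begin{proposition}[\textbf{Two varieties}]\label{p-two}
Let $n=2$.
\begin{itemize}
\item[(i)] Suppose $V$ is finite. A regular PBE exists for every $\delta$. There is a constant $C$, depending only on $F$, such that every regular PBE satisfies
\[
0\le\Pi-\bpi\le C(1-\delta)\qquad\text{and}\qquad\E[1-\delta^{\tau-1}]\le C(1-\delta).
\]
\item[(ii)] Suppose $V$ is a rectangle on which $F$ has a density bounded away from zero. Along any sequence of PBE with $\delta\to1$ whose prices are deterministic on the equilibrium path, $\Pi\to\bpi$ and $\E[\delta^{\tau-1}]\to1$.
\end{itemize}
\end{proposition}

If all types buy without delay, the choice between two varieties depends only on the number $v_a-v_b$. Any lottery over varieties can then be matched by a mixture of market-clearing prices, so randomization creates no extra profit. Without extra profit ahead, the seller cannot be rewarded for waiting. The proof turns this observation into a backward induction.

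\subsection{Pricing with three varieties}

With three varieties, relative values are two-dimensional and a lottery can do better than every price profile.

\begin{proposition}[\textbf{Above the static monopoly}]\label{p-above}
In example~\eqref{example}, $\pi^m=\bpi=11/4$. If $\delta>1/2$, then in every PBE
\begin{itemize}
\item[(i)] types $H$ and $H'$ buy $c$ in period $1$ at the price $5-\delta$, and type $L$ buys in period $2$ at the price $2$, obtaining $a$ or $b$ with equal probability;
\item[(ii)] the profit is $(5+\delta)/2>\pi^m$. Its limit as $\delta\to1$ is the highest revenue of any incentive compatible and individually rational mechanism.
\end{itemize}
\end{proposition}

Since the outcome is unique, no refinement can restore the benchmark. The lower bound can fail as well. Consider the five types
\begin{equation}\label{example2}
\begin{gathered}
L=(3,3,\tfrac34),\qquad A_1=(4,3,\tfrac34),\qquad A_2=(8,3,\tfrac34),\\
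B_1=(3,4,\tfrac34),\qquad B_2=(3,8,\tfrac34),
\end{gathered}
\end{equation}
where $L$ has probability $1/25$ and each other type has probability $6/25$.

\begin{proposition}[\textbf{Below market clearing}]\label{p-below}
In example~\eqref{example2}, $\pi^m=\bpi=4.23$. If $\delta\ge3/4$, then
\begin{itemize}
\item[(i)] there is a PBE with profit $4.20$;
\item[(ii)] for every $t$ with $\delta^t\ge140/141$, there is a PBE with no trade in the first $t$ periods.
\end{itemize}
\end{proposition}

The static optimum sells the inferior variety $c$ to the low types and charges $8$ for $a$ and $b$. In the dynamic game, $A_1$ and $B_1$ may turn down $c$ because they expect a random sale of $a$ or $b$. Each realization of the sale leaves one of them without surplus, but the lottery gives a positive surplus to both. The unraveling argument of \citet{BP} needs a waiting type who expects nothing, and here there is none.

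With period length $h$ and $\delta=e^{-rh}$, part (ii) gives a delay that does not vanish as $h\to0$. The equilibria in Propositions~\ref{p-above} and~\ref{p-below} are regular, so tie-breaking does not explain the contrast with Proposition~\ref{p-two}.

\subsection{Pricing with many varieties}

Our main result shows that the static monopoly profit does not bound the dynamic profit even up to a constant factor. Let $h_k=1+\frac12+\dots+\frac1k$.

\begin{proposition}[\textbf{Unbounded gain}]\label{p-many}
For every integer $k\ge3$ there is a distribution with finite support over $n=1+k+\dots+k^k$ varieties, with a lowest type and a gap, such that
\begin{itemize}
\item[(i)] every static monopoly price profile clears the market;
\item[(ii)] for every $\delta$, some PBE has profit
\[
\Pi\ \ge\ \delta^k\,\frac{6+h_k}{11}\,\pi^m .
\]
\end{itemize}
\end{proposition}

The construction has $k$ tiers of buyers above the lowest type. Higher tiers have much larger values and are much less likely. The members of a tier agree on the value of their premium varieties, but they rank the cheaper varieties differently. Once a cheap variety is on display, their willingness to pay for an upgrade is widely dispersed, and prices capture little of it. Before they know which cheap variety will be offered, they all have the same willingness to pay, and one price captures all of it.

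The dynamic seller can serve the tiers from the top down, each time leaving open which cheaper varieties will follow. The proof shows at each tier that this plan, or a more profitable one, is an equilibrium.

\section{Full support}\label{s-full}

The preceding examples have finitely many types, some of whom are exactly indifferent between varieties. Neither feature is needed for a gain over the static monopoly.

Consider five varieties $(a,b,a',b',c)$ and $V=[4,12]^2\times[0,12]^3$. The \emph{mirror image} of a profile exchanges $a$ with $b$ and $a'$ with $b'$. Let
\[
L=(4,4,0,0,0),\qquad A=(8,4,11,0,11),\qquad H=(8,4,0,0,12),
\]
and let $A'$ and $H'$ be the mirror images of $A$ and $H$. Let $F_0$ give probability $1/2$ to $L$ and $1/8$ to each of the other four profiles. Say that $F$ is \emph{$\varepsilon$-close} to $F_0$ if the $\varepsilon$-ball (in the maximum norm) around each of the five profiles has an $F$-probability within $\varepsilon$ of that profile's probability under $F_0$.

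\begin{proposition}[\textbf{Full support}]\label{p-full}
There are $\varepsilon>0$ and $\delta_0<1$ such that the following holds. If $F$ has support $V$, is mirror symmetric, and is $\varepsilon$-close to $F_0$, then $\pi^m\le6.3$, and for every $\delta\ge\delta_0$ some PBE earns at least $6.4$.
\end{proposition}

The class includes smooth and strictly positive densities.

\section{Conclusion}\label{s-conc}

Trading-up opportunities measure what a seller could still gain after posting static prices. With three or more durable varieties she has another reason to price dynamically: she can sell to some types before they learn what will be offered to others. This can raise profit by an arbitrarily large factor in a market that static monopoly prices would clear. The prospect of random sales can also make buyers refuse market-clearing offers and so lower profit.

Several questions are open. The unbounded gain is proved for the best equilibrium, and we do not know whether it can occur in all equilibria. For two varieties, Proposition~\ref{p-two} covers neither irregular equilibria with finitely many types nor random price paths with a density, and it does not assert that an equilibrium with a deterministic path exists.

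\begin{thebibliography}{99}\small

\bibitem[Abreu et al.(1990)]{APS} Abreu, D., D. Pearce, and E. Stacchetti (1990). Toward a theory of discounted repeated games with imperfect monitoring. \emph{Econometrica} 58, 1041--1063.

\bibitem[Ausubel and Deneckere(1989)]{AD} Ausubel, L., and R. Deneckere (1989). Reputation in bargaining and durable goods monopoly. \emph{Econometrica} 57, 511--531.

\bibitem[Bagnoli et al.(1989)]{BSS} Bagnoli, M., S. Salant, and J. Swierzbinski (1989). Durable-goods monopoly with discrete demand. \emph{Journal of Political Economy} 97, 1459--1478.

\bibitem[Board and Pycia(2014)]{BP} Board, S., and M. Pycia (2014). Outside options and the failure of the Coase conjecture. \emph{American Economic Review} 104, 656--671.

\bibitem[Briest et al.(2015)]{BCKW} Briest, P., S. Chawla, R. Kleinberg, and S. M. Weinberg (2015). Pricing lotteries. \emph{Journal of Economic Theory} 156, 144--174.

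\bibitem[Buehler et al.(2021)]{BEL} Buehler, S., N. Eschenbaum, and S. Lenhard (2021). Dynamic monopoly pricing with multiple varieties: Trading up. arXiv:2108.07146.

\bibitem[Coase(1972)]{Coase} Coase, R. (1972). Durability and monopoly. \emph{Journal of Law and Economics} 15, 143--149.

\bibitem[Fay and Xie(2008)]{FX} Fay, S., and J. Xie (2008). Probabilistic goods: A creative way of selling products and services. \emph{Marketing Science} 27, 674--690.

\bibitem[Fudenberg et al.(1985)]{FLT} Fudenberg, D., D. Levine, and J. Tirole (1985). Infinite-horizon models of bargaining with one-sided incomplete information. In A. Roth (ed.), \emph{Game-Theoretic Models of Bargaining}. Cambridge University Press.

\bibitem[Gul et al.(1986)]{GSW} Gul, F., H. Sonnenschein, and R. Wilson (1986). Foundations of dynamic monopoly and the Coase conjecture. \emph{Journal of Economic Theory} 39, 155--190.

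\bibitem[Harris et al.(1995)]{HRR} Harris, C., P. Reny, and A. Robson (1995). The existence of subgame-perfect equilibrium in continuous games with almost perfect information: A case for public randomization. \emph{Econometrica} 63, 507--544.

\bibitem[Hart and Nisan(2019)]{HN} Hart, S., and N. Nisan (2019). Selling multiple correlated goods: Revenue maximization and menu-size complexity. \emph{Journal of Economic Theory} 183, 991--1029.

\bibitem[Hoffman(1952)]{Hoff} Hoffman, A. (1952). On approximate solutions of systems of linear inequalities. \emph{Journal of Research of the National Bureau of Standards} 49, 263--265.

\bibitem[Myerson(1981)]{Myer} Myerson, R. (1981). Optimal auction design. \emph{Mathematics of Operations Research} 6, 58--73.

\bibitem[Nava and Schiraldi(2019)]{NS} Nava, F., and P. Schiraldi (2019). Differentiated durable goods monopoly: A robust Coase conjecture. \emph{American Economic Review} 109, 1930--1968.

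\bibitem[Rochet and Thanassoulis(2019)]{RT} Rochet, J.-C., and J. Thanassoulis (2019). Intertemporal price discrimination with two products. \emph{RAND Journal of Economics} 50, 951--973.

\bibitem[Thanassoulis(2004)]{Than} Thanassoulis, J. (2004). Haggling over substitutes. \emph{Journal of Economic Theory} 117, 217--245.

\bibitem[Tirole(2016)]{Tirole} Tirole, J. (2016). From bottom of the barrel to cream of the crop: Sequential screening with positive selection. \emph{Econometrica} 84, 1291--1343.

\bibitem[Whitmeyer(2026)]{Whit} Whitmeyer, M. (2026). More goods means more commitment. arXiv:2610.18581.

\end{thebibliography}

\newpage
\appendix
\section{Proofs}

Statements about equilibrium offers hold almost surely, and suprema over offers or histories are essential suprema. Play after the public draw is itself a PBE, so a lower bound on PBE profit applies to each equilibrium offer.

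Let $x(v)\in\mathbb R^n_+$ be the expected discounted allocation of type $v$ from some history onward, and let $|x(v)|\le1$ be the sum of its coordinates. His expected discounted payment is $v\cdot x(v)-U(v)$. Types can imitate each other or wait forever, so
\begin{equation}\label{IC}
U(v')\ge U(v)+x(v)\cdot(v'-v),\qquad U(v)\ge0 .
\end{equation}
We also have
\begin{equation}\label{basic}
U(v')-U(v)\le\max_i(v_i'-v_i)^+,\qquad \Pi+\int U\,d\mu\le\int\max_iv_i\,d\mu .
\end{equation}

To break ties we use, for small $\varepsilon>0$, the prices $p_i^+=p_i+\varepsilon(K-p_i)$ and $p_i^-=p_i-\varepsilon(K+p_i)$. Both perturbations favor dearer varieties. If $i$ is a best variety for a type at $p$, and $j$ is best for him at $p^+$ or at $p^-$, then $p_j\ge p_i$. Hence, if $p$ and $p^+$ are both accepted with probability one, $p^+$ earns strictly more. If all types are willing to buy at $p$ in the static game and $p^-$ is accepted with probability one, then $p^-$ earns at least $\pi(p;\mu)-2\varepsilon K$.

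\subsection{Proof of Lemma~\ref{l-eq}}

Give measures the weak topology and functions the uniform topology. Suppose $\A$ has nonempty convex values and a compact graph, and fix $(\mu,p)$. Map a tuple $((m_i),\mu',(U',\Pi'))$ to the product of three sets: the splits that are optimal against $U'$, the beliefs $\mu''$ with $m_0=|m_0|\mu''$, and $\A(\mu')$. A split is optimal exactly when the buyer's integrated loss from his choices is zero, and this loss is jointly continuous in the split, $p$, and $U'$. The map therefore has nonempty convex values and a closed graph. By the Kakutani--Fan--Glicksberg theorem, an $\A$-continuation exists.

The set of all $\A$-continuations, over all $(\mu,p)$, is compact. Hence
\[
g_\A(\mu)=\sup_p\min\{\Pi:\Pi\text{ is the profit of an $\A$-continuation at }(\mu,p)\}
\]
is lower semicontinuous. A continuation is credible if and only if $\Pi\ge g_\A(\mu)$. The credible continuations thus form a compact set, which contains the most profitable continuation at each $\mu$. So $\B\A$ again has nonempty convex values in $\Z$ and a compact graph.

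The operator $\B$ is monotone. Put $\A_0\equiv\Z$, $\A_{j+1}=\B\A_j$, and $\A_\infty=\bigcap_j\A_j$. By compactness, the sets of $\A_j$-continuations decrease to the set of $\A_\infty$-continuations, and $g_{\A_j}\uparrow g_{\A_\infty}$. The credible sets therefore decrease to the credible set of $\A_\infty$. Taking weak limits of the mixing measures gives $\A_\infty=\B\A_\infty$. By induction, every $\A$ with $\A\subset\B\A$ lies in each $\A_j$, and so in $\A_\infty$. This applies to $\Eq$, since sequential rationality gives $\Eq\subset\B\Eq$.

Conversely, use $(\mu,U,\Pi)$ with $(U,\Pi)\in\A_\infty(\mu)$ as a state. Select measurably, for each state, a distribution over credible continuations that averages to $(U,\Pi)$, and for each $(\mu,p)$ a least profitable continuation. Such selections exist because the graphs are compact and profit is continuous.

The public draw picks a credible continuation, and the seller posts its price. Any other price is followed by the least profitable continuation. The buyer chooses with probabilities given by jointly measurable versions of $dm_i/d\mu$, replaced by a best reply on the null set where they are not optimal. After a rejection the state becomes $(\mu',U',\Pi')$. Payoffs are bounded and discounted, so promised payoffs are realized and the one-shot deviation principle applies. This is a PBE. Thus $\Eq=\A_\infty$, which proves (i), (ii), and the first claim of (iii).

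Finally, let $v^*$ be a type with $v^*_i=\bar v$ for some $i$. Under the belief concentrated on $v^*$, it is a PBE to offer only $i$ at the price $\bar v$ forever. Its payoff pair is $(0,\bar v)$. For every $p\in\Omega$, it is therefore an $\Eq$-continuation for all types to buy, with ties broken for the seller, and for a rejection to be followed by this PBE. We call this the \emph{clearing continuation}. It earns $\pi(p;\mu)$, which proves the second claim of (iii). \qed

\subsection{Proof of Lemma~\ref{l-eff}}

For beliefs on $S$ we have $\pi(p;\mu)=\int(\max_iv_i-u_p)\,d\mu$. Let $\lambda\le\bar v$ be the supremum of $(\pi(p;\mu)-\Pi)^+$ over these beliefs and their PBE. By \eqref{basic}, each such PBE has $\int U\,d\mu\le\int u_p\,d\mu+\lambda$.

Let the seller post $(p-\delta\lambda\mathbf 1)^-$, which gives every type more than $u_p+\delta\lambda$. If it were rejected with positive probability, the posterior $\mu'$ would lie on $S$, and
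\[
\int u_p\,d\mu'+\delta\lambda<\delta\int U'\,d\mu'\le\int u_p\,d\mu'+\delta\lambda .
\]
So it is accepted. Letting $\varepsilon\to0$ gives $\Pi\ge\pi(p;\mu)-\delta\lambda$. Hence $\lambda\le\delta\lambda$ and $\lambda=0$. \qed

\subsection{Proof of Lemma~\ref{l-two}}

Call the varieties $a$ and $b$. Let $d(v)=v_a-v_b$, let $d(\mu)$ be its minimum on $\supp\mu$, and put $e(p,\mu)=\lv_b+\max\{-p_b,\,d(\mu)-p_a\}$. For $v\in\supp\mu$,
\[
e(p,\mu)\le u_p(v)-(v_b-\lv_b)\le e(p,\mu)+d(v)-d(\mu).
\]
Let $\lambda$ be the supremum of $e(p,\mu)^+$ over all beliefs and their equilibrium offers. Along the equilibrium path, supports shrink and $d(\cdot)$ rises. Almost every type buys on that path or never buys. So, for $\mu$-almost every $v$,
\begin{equation}\label{lowd}
U(v)\le v_b-\lv_b+\lambda+d(v)-d(\mu).
\end{equation}

Suppose that $e(p,\mu)>\delta\lambda$ and that $p$ is rejected with positive probability, with posterior $\mu'$. Then $\delta U'(v)\ge v_b-\lv_b+e(p,\mu)$ for $\mu'$-almost every $v$. This contradicts \eqref{lowd}, applied to $\mu'$, for types with $d(v)$ close to $d(\mu')$. So $p$ is accepted with probability one. The same holds for $p^+$, and hence $p$ is not an equilibrium offer.

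It follows that $\lambda\le\delta\lambda$, so $\lambda=0$. Any $p$ with $p_b<\lv_b$ has $e(p,\mu)>0$. It would therefore be accepted, and it is never posted. The same argument applies to $a$. Posting $p^-$ for an optimal $p\in\Omega$ gives $\Pi\ge\bpi(\mu)$. \qed

\subsection{Proof of Proposition~\ref{p-two}(i)}

\emph{Existence.} Repeat the construction in Lemma~\ref{l-eq}, allowing only continuations in which $m_0=0$ or $m_a(\{\lv\})=m_b(\{\lv\})=0$. This restriction is closed because $V$ is finite. The pair $(0,\bar v)$ at the belief concentrated on $v^*$ survives every round, since it generates itself and has the highest possible profit. An allowed continuation then exists at every $(\mu,p)$: for $p\notin\Omega$ the lowest type must wait, and for $p\in\Omega$ the clearing continuation is available. The resulting PBE is regular.

For the bounds we need a static result, which rests on the usual decomposition of a one-dimensional mechanism into posted prices \citep{Myer}. Below, $C$ denotes constants that depend only on $V$.

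\begin{lemma}\label{l-static}
Let $\lv\in S\subset V$. For each $v\in S$ and $i\in\{a,b\}$ there are $v'\in S$ and $\kappa\ge0$, depending only on $(S,v,i)$, with the following property. If $(x,U)$ satisfies \eqref{IC} on $S$ and $|x|\ge1-D$ on $S$, then there is a lottery over prices in $\Omega$ whose expected static payments $r$ satisfy, for all $v\in S$ and both $i$,
\begin{align}
r(v)&\ge v\cdot x(v)-U(v)-CD,\label{r1}\\
r(v)&\ge(1+\kappa)\big(v_i-U(v)\big)-\kappa\big(v_i'-U(v')\big)-CD.\label{r2}
\end{align}
\end{lemma}

\begin{proof}
The distance from a point to the nonempty solution set of a fixed finite system of linear inequalities is at most a constant times the largest violation \citep{Hoff}. So $(x,U)$ is within $CD$ of its projection on the polyhedron given by \eqref{IC}, $x\ge0$, and $|x|=1$. It suffices to treat $D=0$.

Then \eqref{IC} says that $U(v)=v_b+g(d(v))$, where $g$ is convex on the values $d^1<\dots<d^J$ that $d$ takes on $S$, and $x_a(v)$ is a subgradient. Let $s_j$ be the slope of $g$ between $d^j$ and $d^{j+1}$, and put $s_0=0$ and $s_J=1$. With probability $s_j-s_{j-1}$, post the price with $p_a-p_b=d^j$ and $u_p(\lv)=0$.

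Type $v$ obtains expected utility $U(v)-U(\lv)\le U(v)$. If $d(v)=d^j$, he strictly prefers $a$ with probability $s_{j-1}$ and weakly prefers it with probability $s_j$. Ties go to the seller, so
\[
r(v)\ge v_b+d^jy-U(v)\qquad\text{for all }y\in[s_{j-1},s_j].
\]
Taking $y=x_a(v)$ gives \eqref{r1}. For \eqref{r2} with $i=a$, take $y=s_j$, so that $r(v)\ge v_a-U(v)-d^j(1-s_j)$. If $d^j\le0$ or $j=J$, put $\kappa=0$. Otherwise choose $v'$ with $d(v')=d^{j+1}$, put $\kappa=d^j/(d^{j+1}-d^j)$, and use
\[
(1-s_j)(d^{j+1}-d^j)=\big(v_a'-U(v')\big)-\big(v_a-U(v)\big).
\]
The case $i=b$ is symmetric.
\end{proof}

Fix a regular PBE. Let $m_t$ be the measure of types who have not bought before period $t$, given the public history. Let $\Pi_t$ be the continuation profit from these types, not normalized by their mass, and let $T\le\infty$ be the period in which the market clears. Put $f=F(\{\lv\})$. By regularity and Lemma~\ref{l-two},
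\begin{equation}\label{floor}
\Pi_t\ge\bpi(m_t)\ge\gamma f\qquad\text{for }t\le T.
\end{equation}

We induct over finitely many ranges of the remaining mass.\footnote{Inductions of this kind go back to \citet{FLT}; see also Lemma~4.2 of \citet{Whit}.} For a constant $\eta>0$ chosen below, define the \emph{rank} at the start of period $t\le T$ as $\lfloor|m_t|/\eta\rfloor+\#\supp m_t$. It never rises, and it is at most $1/\eta+\#V$. Let $D_k$ be the supremum of $1-\E_t[\delta^{T-t}]$ over on-path histories of rank at most $k$, with $D_k=0$ if there are none. Put $\varepsilon_k=1-\delta+D_k$, so that $\varepsilon_0=1-\delta$.

Fix a history of rank $k$ at the start of period $t$, and let $\theta\le T$ be the last period that starts with rank $k$. Whether the current period is $\theta$ is known once its price is posted. Terms with $\theta=\infty$ are zero below. Up to the start of period $\theta$, the support is a fixed set $S$, and the mass that buys is less than $\eta$.

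After the price of period $\theta$ is posted, the continuation $(x_\theta,U_\theta)$ has $|x_\theta|\ge1-\varepsilon_{k-1}$ on $S$. Let $r_\theta$ be the payments that Lemma~\ref{l-static} assigns to it.

Consider a period $s$ with $t\le s<\theta$, after its price $p_s$ is posted. Every type in $S$ is willing to wait until $\theta$, so $U_s=\E_s[\delta^{\theta-s}U_\theta]$ on $S$. Also $\E_s[\delta^{\theta-s}]\ge1-\varepsilon_k$. If type $v\in S$ buys $i$ with positive probability in period $s$, then $v_i-U_s(v)=p_{s,i}\ge v_i'-U_s(v')$. Multiplying \eqref{r2} by $\delta^{\theta-s}$ and taking expectations gives
\[
\E_s[\delta^{\theta-s}r_\theta(v)]\ge p_{s,i}-C\varepsilon_k .
\]
Apply this to the types who buy before $\theta$, and apply \eqref{r1} to those who remain. Together they make up $m_t$, so
\[
\Pi_t\le\E_t\Big[\delta^{\theta-t}\!\int r_\theta\,dm_t\Big]+C\eta\varepsilon_k+C\varepsilon_{k-1}.
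\]
Since $\int r_\theta\,dm_t\le\bpi(m_t)$, inequality \eqref{floor} yields
\[
\gamma f\big(1-\E_t[\delta^{\theta-t}]\big)\le C\eta\varepsilon_k+C\varepsilon_{k-1}.
\]

Choose $\eta=\gamma f/(2C)$. Because $1-\E_t[\delta^{T-t}]\le1-\E_t[\delta^{\theta-t}]+\varepsilon_{k-1}$, we get $D_k\le\varepsilon_k/2+C'\varepsilon_{k-1}$, where $C'\ge1$ depends only on $F$. Thus $\varepsilon_k\le2(1+C')\varepsilon_{k-1}$. The number of ranks does not depend on $\delta$, so $1-\E[\delta^{T-1}]\le C''(1-\delta)$. As $\tau\le T$, this is the bound on delay. The upper bound on profit follows from \eqref{r1} applied at the start of the game, and the lower bound is Lemma~\ref{l-two}. \qed

\subsection{Proof of Proposition~\ref{p-two}(ii)}

Write $w=v-\lv\in[0,\omega_a]\times[0,\omega_b]$. It suffices to show that every sequence has a subsequence with the stated limits.

\emph{Step 1: Passing to the limit.} In the $k$th equilibrium, with on-path prices $p^k_t$, put
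\[
U_i^k(z)=\sup_t\delta_k^{t-1}(\lv_i+z-p^k_{t,i})^+ .
\]
This function is convex, nondecreasing, and $1$-Lipschitz, and it vanishes at $0$ by Lemma~\ref{l-two}. Almost every type obtains $\max_iU_i^k(w_i)$. If he buys $i$, then $\delta_k^{\tau-1}$ is a subgradient of $U_i^k$ at $w_i$.

Pass to a subsequence with $U_i^k\to U_i$ uniformly, and let $q_i$ be the largest zero of $U_i$ in $[0,\omega_i]$. Kinks, and ties between varieties at positive utility, form a null set. So, almost everywhere, $\delta_k^{\tau-1}$ converges to a limit $\xi(w)$. If $w<q$, then $\xi=0$. Otherwise the chosen variety is eventually the maximizer $i=i(w)$ of $U_i(w_i)$, we have $\xi=U_i'(w_i)>0$, and the price paid converges to $P(w)=\lv_i+w_i-U_i(w_i)/\xi$.

Let $F_y$ be the restriction of $F$ to $\{\xi\le y\}$. Put $M(y)=|F_y|$ and $R(y)=\int\xi P\,dF_y$, with $\xi P=0$ where $\xi=0$. Apply Lemma~\ref{l-two} in the first period with $\delta_k^{t-1}\le y$. Dominated convergence gives
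\begin{equation}\label{sus}
R(y)\ge y\,\pi(p;F_y)\quad\text{for all }p\in\Omega,\qquad\text{and so}\qquad R(y)\ge\gamma yM(y).
\end{equation}
This holds first when $F(\xi=y)=0$, and then for all $y\in(0,1)$ by right-continuity. Since $R(y)\le\bar v\,y\,F(0<\xi\le y)$, letting $y\to0$ shows that $M(0)=0$. Thus $\min_iq_i=0$, and $p^*=\lv+q$ lies in $\Omega$.

\emph{Step 2: Two inequalities.} Let $\rho_i(y)$ be the length of $\{z\in(q_i,\omega_i):U_i'(z)\le y\}$, and put $\varphi_i(y)=y^{-1}\int_0^y\rho_i$. Let $\rho=\rho_a+\rho_b$ and $\varphi=\varphi_a+\varphi_b$. These functions are nondecreasing, $\rho$ is right-continuous, and $\rho(0)=0$. Convexity gives
\[
U_j(w_j)\ge y\big(w_j-q_j-\varphi_j(y)\big),
\]
with equality for $j=i(w)$ and $y=\xi(w)$. Hence a buyer of $i$ satisfies
\begin{equation}\label{price}
P(w)=p_i^*+\varphi_i(\xi),\qquad (w_j-q_j)-(w_i-q_i)\le\varphi(\xi)\quad(j\ne i).
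\end{equation}

Suppose that $\sigma\ge0$ bounds $(w_j-q_j)-(w_i-q_i)$ on $\{\xi\le y\}$. Cutting the higher price in $p^*$ by $\sigma$ gives a profile in $\Omega$ at which each of these types pays at least $p^*_{i(w)}-\sigma$. By Fubini's theorem, $\int P\,dF_y=R(y)/y+\int_0^yR(u)u^{-2}du$. With $G(y)=\int_0^yM(u)u^{-1}du$, \eqref{sus} and \eqref{price} now give
\begin{equation}\label{delay}
\gamma G(y)\le\int\varphi(\xi)\,dF_y+\sigma M(y).
\end{equation}

Next, types with $q_i<w_i<q_i+\rho_i(y)$ and $w_j<U_i(w_i)$ buy $i$ and have $\xi\le y$. The density is bounded below and $U_i'\le1$. So their mass is at least a constant times
\[
\int_{q_i}^{q_i+\rho_i(y)}U_i\ \ge\ \tfrac12U_i\big(q_i+\rho_i(y)\big)^2 .
\]
In particular, $\rho(y)=0$ whenever $M(y)=0$. Moreover, $U_i(q_i+\rho_i(y))=y(\rho_i(y)-\varphi_i(y))=y^2\varphi_i'(y)$ for almost every $y$. Thus, for some $\kappa>0$,
\begin{equation}\label{mass}
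G(y)\ge\kappa\int_0^yu^3\varphi'(u)^2\,du .
\end{equation}

\emph{Step 3: There is no delay.} Let $y_0$ be the essential infimum of $\xi$, and suppose that $y_0<1$. Then $\rho=0$ below $y_0$.

First suppose $M(y_0)>0$, so that $y_0>0$. Let $y=y_0+h$ with $h\downarrow0$. Then $\varphi(y_0)=0$ and $\varphi(y)=O(h)$, so $\int\varphi(\xi)\,dF_y\le\varphi(y)\,F(y_0<\xi\le y)=o(h)$. A buyer of $i$ with $\xi\le y$ has
\[
y_0(w_j-q_j)\le U_j(w_j)\le U_i(w_i)\le y_0(w_i-q_i)+h\big(\rho(y)-\rho(y_0)\big).
\]
We can therefore take $\sigma=o(h)$. But $G(y)\ge hM(y_0)$, which contradicts \eqref{delay}.

Now suppose $M(y_0)=0$. Then $\rho(y)$ and $\varphi(y)$ tend to $0$ as $y\downarrow y_0$. With $\sigma=\varphi(y)$, \eqref{delay} gives $0<\gamma G\le2\varphi M$ for $y>y_0$. Put $\Phi(y)=y\varphi(y)$, so that $\Phi'=\rho$. On an interval $(y_0,y_1]$ where $\rho\le\gamma/8$, we have almost everywhere
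\[
(\log G)'=\frac{M}{yG}\ge\frac{\gamma}{2\Phi}\ge4(\log\Phi)'.
\]
Hence $G\le C_1\Phi^4$ on $(0,y_1]$ for some constant $C_1$. By \eqref{mass} and the Cauchy--Schwarz inequality,
\[
\varphi(y)-\varphi(y/2)\le C_2\,G(y)^{1/2}/y\le C_3\,y\,\varphi(y)^2 .
\]
Summing over $y,y/2,y/4,\dots$ gives $\varphi(y)\le2C_3\,y\,\varphi(y)^2$. This is impossible, because $0<\varphi(y)\to0$ as $y\downarrow y_0$.

So $\xi=1$ almost everywhere, and $\varphi(1)=0$. By \eqref{price}, almost every type buys a best variety at $p^*$ and pays its price. The limit profit is thus at most $\pi(p^*;F)\le\bpi$. Lemma~\ref{l-two} gives the reverse inequality. \qed

\subsection{Proof of Proposition~\ref{p-above}}

Let a belief give probabilities $\ell,m_1,m_2$ to $L,H,H'$. Put $m=m_1+m_2$, and let $W=m_1U(H)+m_2U(H')$ be the rent of the high types. The full surplus is $2\ell+5m$.

\emph{Step 1: Prices are at least $2$.} If $\ell=0$, Lemma~\ref{l-eff} with $p=(K,K,5)$ gives $\Pi=5$, and so $W=0$. Let $\lambda$ be the supremum of $(2-\min_ip_i)^+$ over all beliefs and their equilibrium offers. Then $U(L)\le\lambda$ in every PBE.

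An offer with $\min_ip_i<2-\delta\lambda$ is therefore accepted by $L$. If high types rejected it with positive probability, the posterior would have $\ell=0$ and they would get nothing. So the offer is accepted with probability one, as is $p^+$. Hence $\lambda\le\delta\lambda$ and $\lambda=0$.

Posting $p^-$ for $p=(2,K,5)$ or $p=(K,2,5)$ now shows that every PBE has
\begin{equation}\label{guar}
\Pi\ge2\ell+5m-3\min\{m_1,m_2\}.
\end{equation}

\emph{Step 2: Offers in $\Omega$.} Let $m>0$. We claim that after any $p\in\Omega$ the shortfall $\Lambda=2\ell+5m-\Pi$ is at least $3\min\{m_1,m_2\}$, and that equality implies $W\le m$.

If $p_c\le2$, then $\Lambda\ge W\ge3m$, and the inequality is strict. Otherwise assume by symmetry that $p_a\le2$, and let $y=x_a(H)$. Then $U(H)\ge2$, and $U(H')\ge2-2y$ by \eqref{IC}. The surplus from $H$ is at most $5-y$, so
\[
\Lambda\ge m_1y+W\ge(2+y)m_1+2(1-y)m_2 .
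\]
If $m_1>m_2$, the right side exceeds $3m_2$. If $m_1\le m_2$, it equals $3m_1+(1-y)(2m_2-m_1)\ge3m_1$. In that case $\Lambda=3m_1$ forces $y=1$, and then $W\le2m_1\le m$. This proves the claim. By \eqref{guar}, every equilibrium offer in $\Omega$ has $W\le m$.

The claim also applies to the static game. At the prior it gives $\bpi=7/2-3/4=11/4$. Prices outside $\Omega$ yield at most $5/2$, so $\pi^m=\bpi$.

\emph{Step 3: Offers outside $\Omega$.} Let $\bar u$ be the supremum of $W/m$ over all beliefs with $m>0$ and their PBE. By Step 1, $\bar u\le3$. Let the seller offer only $c$, at a price slightly below $5-\delta\bar u>2$. If high types rejected with positive probability, their average continuation utility would exceed $\bar u$. So they accept, and by \eqref{guar} the seller earns $2$ from $L$ in the next period. Hence
\begin{equation}\label{dev}
\Pi\ge m(5-\delta\bar u)+2\delta\ell .
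\end{equation}
After an offer outside $\Omega$, type $L$ waits, so $\Pi\le5m+2\delta\ell-W$. For an equilibrium offer this implies $W\le\delta\bar um$. Averaging over offers and using Step 2 gives $\bar u\le\max\{1,\delta\bar u\}$. Thus $\bar u\le1$. At the prior, \eqref{dev} now gives $\Pi\ge(5+\delta)/2$.

\emph{Step 4: The outcome.} Write $x=x(L)$. By \eqref{IC},
\[
U(H)\ge U(L)+2x_a+3x_c,\qquad U(H')\ge U(L)+2x_b+3x_c .
\]
Each high type generates a surplus of at most $5$. So, at the prior,
\begin{equation}\label{mech}
\Pi\le\tfrac52+\tfrac12|x|-x_c-U(L).
\end{equation}
This bound uses only \eqref{IC}, so no mechanism earns more than $3$. The revenue $3$ is attained by selling $c$ at the price $4$ and an even lottery over $a$ and $b$ at the price $2$.

If $\delta>1/2$, then $(5+\delta)/2>11/4$, and Step 2 shows that the first offer lies outside $\Omega$. Thus $|x|\le\delta$, and all the inequalities behind \eqref{mech} are equalities. So $|x|=\delta$, $x_c=U(L)=0$, and both high types buy $c$ in period $1$. They then have the same utility, so $2x_a=2x_b=\delta$. This applies after each first-period offer, and the price of $c$ is $5-\delta$. \qed

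\subsection{Proof of Proposition~\ref{p-below}}

Rescale probabilities so that $A_1,A_2,B_1,B_2$ have weight $1$ each and $L$ has weight $\ell$. The prior has $\ell=1/6$, and its profits must be multiplied by $6/25$.

\emph{Static profit.} If $p_a,p_b>3$, then $L$ pays at most $3/4$. The types $A_1$ and $A_2$ together pay at most $8$ if $A_1$ buys $a$, and at most $8+3/4$ otherwise. The same holds for $B_1$ and $B_2$. The resulting bound of $17.625$ is attained at $(8,8,3/4)\in\Omega$. If $p_a\le3$, then $L,A_1,A_2$ pay at most $3$ each and $B_1,B_2$ together pay at most $11$, for a total of $17.5$. The case $p_b\le3$ is symmetric. Hence $\pi^m=\bpi=4.23$.

(i) Consider the two beliefs with $\ell\in\{0,1/6\}$. At each, the clearing continuations at $p^a=(3,8,K)$ and $p^b=(8,3,K)$ earn $17+3\ell$. Their mixture with weight $\lambda$ on $p^a$ gives
\[
\big(U(L),U(A_1),U(A_2),U(B_1),U(B_2)\big)=\big(0,\lambda,5\lambda,1-\lambda,5(1-\lambda)\big).
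\]
Let $\A$ be $\Eq$ with these mixtures added at the two beliefs. By Lemma~\ref{l-eq}(ii), it suffices to find, at both beliefs and for every $p$, an $\A$-continuation that earns at most $17+3\ell$.

Take any $\Eq$-continuation at $p$, with utilities $U$, and put
\[
s_a=\max\{U(A_1),U(A_2)/5\},\qquad s_b=\max\{U(B_1),U(B_2)/5\}.
\]

\textbf{Case 1}: $s_a+s_b\le\delta$. Choose $\lambda$ with $\delta\lambda\ge s_a$ and $\delta(1-\lambda)\ge s_b$. Since $u_p\le U$, the four types other than $L$ are willing to wait for the $\lambda$-mixture. Let $L$ buy if and only if $u_p(L)>0$. The posterior is one of our two beliefs. This is an $\A$-continuation, and it earns at most $17\delta+3\ell$.

\textbf{Case 2}: $s_a+s_b>\delta$. We show that the $\Eq$-continuation itself earns at most $17+3\ell$. Put $\alpha=x(A_1)$, $\beta=x(B_1)$, $\alpha_0=1-|\alpha|$, $\beta_0=1-|\beta|$, and $u_j=U(A_j)$. By \eqref{IC}, $4\alpha_a\le u_2-u_1$. Type $B_1$ buys $a$ only at prices of at most $3$, and other types can copy just those purchases. So $\beta_a\le u_1$ and $\beta_a\le u_2/5$. Therefore
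\begin{align*}
3\alpha_a+2\beta_a&\le\tfrac34(u_2-u_1)+\tfrac34u_1+\tfrac14u_2=u_2,\\
3\alpha_a+2\beta_a&\le\tfrac34(u_2-u_1)+\tfrac74u_1+\tfrac1{20}u_2=u_1+\tfrac45u_2 .
\end{align*}
Together these say that $u_1+u_2-\alpha_a\ge2(\alpha_a+\beta_a)+s_a$.

Type $A_1$ pays $3-3\alpha_0-\frac94\alpha_c+\alpha_a-u_1$, and $A_2$ pays at most $8-u_2$. Adding the symmetric bounds for $B_1$ and $B_2$, and at most $3\ell$ for $L$, gives
\[
\Pi\le18+3\ell-\Big[s_a+s_b+\alpha_0+\beta_0+\tfrac14(\alpha_c+\beta_c)\Big].
\]
It remains to show that the bracket is at least $1$. If $p_a\le3$, then $s_a\ge1$, and likewise for $b$. If $p_a,p_b\le4$, then $s_a,s_b\ge4/5$. Otherwise we may assume by symmetry that $p_a>3$ and $p_b>4$. In the first period $B_1$ then buys $c$ or waits. So $\beta_0+\beta_c/4\ge\min\{1-\delta,1/4\}=1-\delta$, and the bracket exceeds $1$.

Clearing the market at $p^a$ is therefore a PBE outcome. Its profit is $17.5\cdot6/25=4.20$.

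(ii) By (i), every $\Eq$-continuation at the prior that earns at least $4.20$ is credible. This applies to the clearing continuation at $(8,8,3/4)$. By induction it applies to posting $(K,K,K)$ for $t$ periods beforehand, provided that $4.23\,\delta^t\ge4.20$. \qed

\subsection{Proof of Proposition~\ref{p-many}}

Let $M=k^2$. For $m=0,\dots,k$, the varieties of \emph{level} $m$ are the strings $(j_{m+1},\dots,j_k)$ with entries in $\{1,\dots,k\}$. The only variety of level $k$ is the empty string. We assign weights to types without normalizing them, which does not affect ratios of profits.

Tier $0$ is a single type $\lv$, with weight $7$ and value $1$ for every variety. For $\ell=1,\dots,k$, tier $\ell$ has one type for each permutation $s$ of $\{1,\dots,k\}$. This type has weight $M^{-\ell}/k!$ and value
\[
\begin{cases}
2M^\ell&\text{for a variety of level at least }\ell,\\
\big(2-1/s(j_\ell)\big)M^\ell&\text{for a variety of level below }\ell\text{ with entry }j_\ell .
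\end{cases}
\]
So $\lv$ is the lowest type, and each tier $\ell\ge1$ has a full surplus of $2$.

(i) Fix $p$, and let $z$ be a cheapest variety, with price $P$. We claim that tier $\ell\ge1$ yields a static profit of at most
\begin{equation}\label{tier}
M^{-\ell}\max\{P,0\}+3/k .
\end{equation}
If $z$ has level at least $\ell$, no type in the tier pays more than $P$. Otherwise let $j$ be its entry $j_\ell$. Varieties of level below $\ell$ with the same entry are identical to $z$ for this tier, so they are bought only at the price $P$. Among all other varieties let $z'$ be a cheapest one, with price $P+M^\ell y$.

Suppose type $s$ buys one of these other varieties, at a price $P+M^\ell y'$ with $y'\ge y$. Comparison with $z$ gives $y'\le1/s(j)$. If $z'$ has level at least $\ell$, comparison with $z'$ gives $y'=y$. If $z'$ has level below $\ell$ and entry $j'\ne j$, it gives $y'\le y+1/s(j')$. In both cases, for a fixed $j'\neq j$,
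\[
y'\le y\,\mathbf 1\{y\le1/s(j)\}+\frac1{\max\{s(j),s(j')\}} .
\]
Average over permutations. The first term has mean at most $1/k$. The second has mean
\[
\sum_{i=2}^k\frac{2(i-1)}{k(k-1)}\cdot\frac1i\le\frac2k .
\]
This proves \eqref{tier}.

If $P>1$, then tier $0$ and all tiers with $2M^\ell<P$ buy nothing. The lowest remaining tier yields at most $2$. By \eqref{tier}, each higher tier yields at most $2/M+3/k\le4/k$. Total profit is then at most $6$, whereas pricing every variety at $1$ earns at least $7$. So every static monopoly price profile has $P\le1$ and clears the market. By \eqref{tier},
\[
\pi^m\le7+k(1/M+3/k)\le11 .
\]

(ii) For $\ell=0,\dots,k$, let $\Gamma_\ell$ be the game with tiers $0,\dots,\ell$ and varieties $(j_{m+1},\dots,j_\ell)$, $m\le\ell$. Values and weights are as above, and all these games use the same $K$. Our game is $\Gamma_k$. Let $\Pi_\ell$ be the highest PBE profit in $\Gamma_\ell$, which is attained by Lemma~\ref{l-eq}. Then $\Pi_0=7$. We show that
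\begin{equation}\label{rec}
\Pi_\ell\ge\frac{h_k-1}{k}+\delta\,\Pi_{\ell-1}\qquad(\ell\ge1).
\end{equation}

For types in tiers below $\ell$, every variety of $\Gamma_\ell$ is a copy of a variety of $\Gamma_{\ell-1}$. The string $(z,j)$ is a copy of $z$, and the empty string is a copy of the empty string.

Fix a best PBE of $\Gamma_{\ell-1}$ and an index $j$, and define strategies in $\Gamma_\ell$ as follows. The seller posts her original prices on the copies $(z,j)$ and the price $K$ on all other varieties. Both players read any posted profile as the profile of lowest prices across copies. Lower tiers respond as in the original PBE and buy a cheapest copy. Beliefs are the original ones, and types in tier $\ell$, who have probability zero, choose best replies. Every deviation by the seller has a counterpart in $\Gamma_{\ell-1}$ with the same profit. So this is a PBE of $\Gamma_\ell$ for the belief that excludes tier $\ell$, and it earns $\Pi_{\ell-1}$.

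In this PBE, \eqref{basic} gives $7U(\lv)\le7+2k$, so $U(\lv)\le k$. Type $s$ of tier $\ell$ values every variety that is ever offered at $(2-1/s(j))M^\ell$. Since $\lv$ can imitate him, his utility is at most $(2-1/s(j))M^\ell+k$. Now draw $j$ uniformly. The mixture is a PBE with the same profit, and it gives every type of tier $\ell$ at most
\begin{equation}\label{wait}
(2-h_k/k)M^\ell+k .
\end{equation}

At the prior of $\Gamma_\ell$, let the seller offer only the empty string, at the price $(h_k-1)M^\ell/k$. Since $(h_k-1)k>2$, this price exceeds every value in the lower tiers, and they wait. A type of tier $\ell$ who buys obtains $(2-h_k/k)M^\ell+M^\ell/k$, which is at least \eqref{wait}. It is therefore an $\Eq$-continuation for tier $\ell$ to buy and for the mixture to follow. Its profit is the right side of \eqref{rec}, and Lemma~\ref{l-eq}(iii) proves \eqref{rec}.

Iterating gives $\Pi_k\ge\delta^k(6+h_k)$. Together with $\pi^m\le11$, this proves the result. \qed

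\subsection{Proof of Proposition~\ref{p-full}}

\emph{Static profit.} Consider $F_0$ first. If $p_a,p_b>4$, then $L$ pays at most $0$ and profit is at most $6$. Otherwise assume by symmetry that $p_a\le4$. Then $L$, $A$, and $A'$ pay at most $4$, $7$, and $11$. If $p_c\le8$, the types $H$ and $H'$ pay at most $8$ each. If $p_c>8$, they pay at most $4$ and $12$. So profit is at most $2+34/8=6.25$.

With ties broken for the seller, a type's payment is bounded and upper semicontinuous in $(p,v)$. Hence $\pi^m$ is upper semicontinuous in $F$, and $\pi^m\le6.3$ for small $\varepsilon$.

\emph{Dynamic profit.} Below, $C$ and $C'$ are absolute constants and $\varepsilon$ is small. Let $\mathcal D$ be the compact convex set of symmetric measures $m\le F$ that agree with $F$ on the balls around $L,A,A'$ and vanish on the balls around $H,H'$.

At $(4,K,7-3\varepsilon,11-3\varepsilon,K)\in\Omega$, the types in the first three balls buy $a$, $a'$, and $b'$, respectively. So $\bpi(m)\ge17/4-C\varepsilon$ for all $m\in\mathcal D$. Let $\mathcal G(m)$ be the set of symmetric $U$ such that $(U,\Pi)\in\Eq(m/|m|)$ for some $\Pi$ with $|m|\Pi\ge17/4-C\varepsilon$. This set is nonempty: take the PBE from Lemma~\ref{l-eq}(iii) and mix it with its mirror image. By Lemma~\ref{l-eq}(i), $\mathcal G$ has convex values and a closed graph.

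The full surplus of $m$ is $19/4+O(\varepsilon)$. By \eqref{basic}, every $U\in\mathcal G(m)$ has $\int U\,dm\le1/2+O(\varepsilon)$. Symmetry and the Lipschitz property then give $U(A)\le2+C'\varepsilon$. Let $\mathcal U$ be the compact convex set of symmetric functions $U:V\to[0,2K]$ that satisfy this bound and the first inequality in \eqref{basic}.

Let $Q=(A+H)/2$. For $U\in\mathcal U$, offer only $c$, at the price
\[
P(U)=Q_c-\delta U(Q)\ge11-U(A)\ge9-C'\varepsilon ,
\]
which makes $Q$ indifferent between buying and waiting for $\delta U$. For $v$ in the ball around $H$, the largest coordinate of $v-Q$ is $v_c-Q_c>0$. So $\delta(U(v)-U(Q))<v_c-Q_c$, and $v$ strictly prefers to buy. For $v$ in the ball around $A$, the same argument applied to $Q-v$ shows that $v$ strictly prefers to wait. The mirror images behave alike, and types near $L$ wait.

Let $\mathcal W(U)$ be the set of symmetric waiting measures that are optimal at this offer. We have just shown that $\mathcal W(U)\subset\mathcal D$. The correspondence $\mathcal W$ has nonempty convex values and a closed graph. By the Kakutani--Fan--Glicksberg theorem, $(m,U)\mapsto\mathcal W(U)\times\mathcal G(m)$ has a fixed point in $\mathcal D\times\mathcal U$. It defines an $\Eq$-continuation at $F$ with profit at least
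\[
(9-C'\varepsilon)\big(\tfrac14-2\varepsilon\big)+\delta\big(\tfrac{17}4-C\varepsilon\big).
\]
This expression tends to $6.5$ as $\varepsilon\to0$ and $\delta\to1$. Lemma~\ref{l-eq}(iii) completes the proof. \qed

\end{document}
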